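# Splice Couplings: Unbiased MCMC with Chains that Cross at Different Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Markov chain Monte Carlo runs two coupled chains, at a fixed lag, until they occupy the same state. Xu et al. (2021) shortened this wait for Hamiltonian Monte Carlo by pairing intermediate points, possibly with different indices, inside one transition. We pair different times of the two whole chains.

Suppose that a coupled kernel, whose two conditional distributions can be simulated, meets with probability at least $\theta$ from every pair of states in a set $A$. Two independent runs *cross* if $(X_i,Y_j)\in A$ for some $i$ and $j$, equal or not. We couple two runs of geometric length so that they end in the same state with probability at least $\theta^4/5$ times the crossing probability. The expected number of transitions is linear in the mean length, and no densities, atoms or reversibility are needed.

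This gives unbiased estimators of bounded functions at an extra cost of $O(\theta^{-4})$ times the worst-case expected crossing time, which need not be known. For a reversible chain with spectral gap $\gamma$ and a warm start, the extra cost is $O(\sqrt r/\gamma)$ if the coupling meets with constant probability inside each of $r$ regions that together hold half the mass. For the uniform chain on $r$ states, accessed as a black box, every Markovian coupling needs $r$ transitions on average. Ours needs $O(\sqrt r)$, and this order is optimal.

## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates an integral
$$H=\int h\,\mathrm d\pi$$
by averaging $h$ along a chain with invariant distribution $\pi$. The average is biased because the chain does not start from $\pi$, and parallel repetition does not reduce this bias. Couplings remove it (Glynn and Rhee, 2014; Jacob et al., 2020), at a price set by the time two coupled chains take to meet.

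Many couplings are only known to work locally. For Hamiltonian Monte Carlo (HMC), shared momenta draw two chains together while both are in one region of strong log-concavity (Heng and Jacob, 2019). If the target has many such regions, the chains must first be in the same region at the same iteration. Nothing is gained when one chain enters a region that the other has already left. Two runs of length $n$ contain $n^2$ pairs of states, and only $n$ of them are used.

Xu et al. (2021) addressed a similar waste inside one transition of multinomial HMC. The closest points of two leapfrog trajectories may have different indices, so they allow any point of one trajectory to be paired with any point of the other. This is valid because both trajectories are fixed before the indices are drawn. The same idea is harder to apply to whole chains, since a choice of times made by inspecting two paths changes the law of what follows those times.

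We give an exact correction for this choice and call the result a *splice coupling*. Its inputs are a coupled kernel whose two conditionals can be simulated and a set $A$ of pairs from which that kernel meets with probability at least $\theta$.

First, we show that crossing implies meeting. On a general state space, the splice coupling succeeds with probability at least $\theta^4/5$ times the probability that two independent runs contain a pair in $A$ (Theorem 4.1).

Second, we obtain unbiased estimators whose cost is governed by the worst-case expected crossing time, when it is finite, in place of the meeting time (Theorem 4.2).

Third, we prove a square-root law for reversible chains with a spectral gap and a warm start. If the coupling works inside each of $r$ regions holding a constant fraction of the mass, then $O(\sqrt r)$ relaxation times suffice (Theorem 4.3). Under these hypotheses it covers both couplings of Xu et al.

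Finally, in a black-box model we prove a quadratic separation from every Markovian coupling, and show that no coupling achieves a better order (Theorem 4.4).

## 2 Background

### 2.1 Unbiased MCMC with couplings

Throughout, $K$ is a Markov kernel on a standard Borel space with a unique invariant probability measure $\pi$. The initial distribution is $\pi_0$.

The usual construction starts two chains from $\pi_0$ and advances one by a fixed lag. It then applies a coupling of $K(x,\cdot)$ and $K(y,\cdot)$ at each iteration until the states agree (Jacob et al., 2020; Biswas et al., 2019). We call this a *Markovian coupling*. A *shift-coupling* only requires the chains to agree after a random shift of time (Aldous and Thorisson, 1993).

### 2.2 Coupled MCMC kernels

A *step* from $x$ is a random record $\sigma\sim Q(x,\cdot)$, in a standard Borel space, of one transition. It contains $x$, the random choices made, and the new state $e(\sigma)\sim K(x,\cdot)$.

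A coupled kernel $\bar Q((x,y),\cdot)$ is a coupling of $Q(x,\cdot)$ and $Q(y,\cdot)$. Let $c(x,y)$ be the probability that its two steps end in the same state. We require that either step can be simulated conditionally on the other, and count such a simulation as one transition.

This requirement passes to blocks of $b$ transitions. The joint law of two coupled blocks is the law of the first block times a product of one-step conditionals. The second block can therefore be drawn one step at a time given the first, and likewise with the roles exchanged.

### 2.3 Coupled multinomial HMC

The kernel of Xu et al. (2021) is a mixture of multinomial HMC and random-walk Metropolis, with the same component chosen for both chains.

In an HMC step, the chains share the momentum and the numbers of forward and backward leapfrog steps. The two indices are drawn from a joint probability matrix, either the maximal or the $W_2$ coupling. The required conditionals are the normalized rows and columns of this matrix.

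In a random-walk step, the proposals are maximally coupled with independent residuals and the acceptance uniform is shared. This coupling is symmetric, and is already simulated by drawing one proposal given the other. Both couplings of Xu et al. thus meet the requirement of Section 2.2.

## 3 Splice Couplings

### 3.1 Runs and splices

Fix a real number $L\ge1$. A *run* from $x$ takes a step, stops with probability $1/L$, and otherwise repeats. It visits states $X_0=x,\dots,X_N$, where $N\ge1$ is geometric with mean $L$. We call $X_0,\dots,X_{N-1}$ its *live* states. The endpoint has law $R_L(x,\cdot)$, where
$$R_L=\sum_{n\ge1}L^{-1}(1-L^{-1})^{n-1}K^n .$$

Let $X$ and $Y$ be runs of lengths $N$ and $N'$, and let $i<N$ and $j<N'$. Write $\sigma$ and $\sigma'$ for the steps leaving $X_i$ and $Y_j$. A *splice at $(i,j)$* makes two independent conditional draws from $\bar Q((X_i,Y_j),\cdot)$:

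- a step $\xi'$ from $Y_j$, given that the first step is $\sigma$;
- a step $\xi$ from $X_i$, given that the second step is $\sigma'$.

The splice fails unless $e(\xi')=e(\sigma)$ and $e(\xi)=e(\sigma')$. If both hold, it produces
$$\tilde X=(X_0,\dots,X_i,Y_{j+1},\dots,Y_{N'}),\qquad \tilde Y=(Y_0,\dots,Y_j,X_{i+1},\dots,X_N),$$
with $\xi$ and $\xi'$ as the junction steps. In particular, $X$ and $\tilde Y$ have the same endpoint.

### 3.2 Choosing where to splice

Fix a measurable set $A$ of pairs of states. The runs *cross* if $(X_i,Y_j)\in A$ for some $i<N$ and $j<N'$. Such a pair $(i,j)$ is a *corner* if no other pair with $i'\le i$ and $j'\le j$ has $(X_{i'},Y_{j'})\in A$.

Always splicing at the first corner reached by $Y$ would be biased, because the rest of $X$ is then known to avoid the earlier states of $Y$. We instead select among the corners by simulation.

To *probe* a corner $(i,j)$, start a fresh run from $Y_j$. Abandon it as soon as it has a live state $y$ with $(X_{i'},y)\in A$ for some $i'<i$. The corner is *marked* if the probe ends without being abandoned. All probes use independent randomness.

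**Algorithm 1: one round, with inputs $x$, $y$ and $L$.**

1. Draw independent runs $X$ from $x$ and $Y$ from $y$.
2. Probe every corner of $(X,Y)$, and let $Z$ be the number of marks. If $Z=0$, return $(X,Y)$.
3. Choose a marked corner $(i,j)$ uniformly and attempt a splice there. If it fails, return $(X,Y)$.
4. Probe every corner of $(\tilde X,\tilde Y)$ other than $(i,j)$. Let $\tilde Z$ be one plus the number of these marks.
5. With probability $\min(1,Z/\tilde Z)$, declare *success* and return $(X,\tilde Y)$. Otherwise return $(X,Y)$.

We measure cost in transitions. The algorithm also needs, for each live state $y$ of the second run or of a probe, the least $i$ with $(X_i,y)\in A$. When $A$ consists of the pairs with a common label, such as the index of a mode, this takes one label evaluation and one table lookup per state. For a general $A$ it is a search through the stored run.

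### 3.3 The estimator

**Algorithm 2: estimator, with inputs $m\ge1$ and mean lengths $L_1,L_2,\dots\ge1$.**

1. Draw $X_0$ and $Y_0$ independently from $\pi_0$, and advance $X$ by $m$ steps of $K$.
2. For $k=1,2,\dots$, apply Algorithm 1 with $L=L_k$ to the current endpoints and append the two returned runs. Stop after the first successful round, whose index is $J$.
3. Let $S$ and $T$ be the total lengths appended to $X$ and $Y$, so that $X_{m+S}=Y_T$. Return
$$\hat H_m=\frac1m\Big(\sum_{n=0}^{m+S-1}h(X_n)-\sum_{n=0}^{T-1}h(Y_n)\Big).$$

This is the ordinary average $\bar H_m=m^{-1}\sum_{n<m}h(X_n)$ plus a correction. The lengths $S$ and $T$ differ, but they have the same mean.

## 4 Theoretical Analysis

**Proof sketch.** A splice is a reversible move on pairs of independent runs, and Line 5 of Algorithm 1 is a Metropolis correction for choosing the corner. This gives the correct marginals.

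The difficulty is to keep the acceptance probability large, since the number of corners may change greatly under a splice. The probes solve this. A corner is marked with exactly the conditional probability that it is the last corner, and there is at most one last corner. Hence $\mathbb EZ$ equals the crossing probability, while $\mathbb EZ^2$ is at most three times as large. A second-moment argument then bounds the success probability.

The efficiency bounds use the following assumption. The correctness of the marginals does not.

**Assumption 1 (Local meeting).** There is $\theta\in(0,1]$ such that $c(x,y)\ge\theta$ for all $(x,y)\in A$.

On a countable space one can always take $A$ to be the diagonal, couple equal states identically, and set $\theta=1$. No coupling then has to be designed.

### 4.1 Crossing implies meeting

Fix $x$, $y$ and $L$. Let $\mathbf P$ be the law of the pair $u=(X,Y)$ in Line 1, including its steps, and let $p=p_L(x,y)$ be the probability that the runs cross. Let $G_{ij}(u,\mathrm du')$ be the sub-probability law of the outcome of a splice at $(i,j)$. It is zero unless both indices are live.

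**Lemma 4.1.** *The measure $\mathbf P(\mathrm du)G_{ij}(u,\mathrm du')$ is symmetric in $(u,u')$.*

*Proof.* The splice exchanges two independent copies of a coupled step followed by a common continuation. See Appendix A.1. ∎

There is at most one corner with second index $j$. Let $I_j$ indicate that it exists and is marked in Line 2. Let $C_j$ be the number of steps in its probe, with $C_j=0$ if there is no such corner.

**Lemma 4.2.** *With $Z=\sum_jI_j$,*
$$\mathbb EZ=p,\qquad \mathbb E[Z(Z-1)]\le2p,\qquad \mathbb E\sum_jC_j\le L,\qquad \mathbb E\sum_{j\ne j'}I_jC_{j'}\le2L .$$

*Proof.* Each probe is a conditional copy of the part of $Y$ leading to the next corner. See Appendix A.2. ∎

**Theorem 4.1.** *The two outputs of Algorithm 1 are distributed as runs from $x$ and from $y$. The algorithm uses at most $5L+2$ transitions in expectation. Under Assumption 1,*
$$\mathbb P(\text{success})\ge\frac{\theta^4}{5}\,p_L(x,y),$$
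*and on success the two outputs have the same endpoint.*

*Proof.* Let $w_{ij}(u)$ be the conditional probability, given $u$, that $(i,j)$ is a marked corner. When both indices are live, it depends only on $X_0,\dots,X_i$ and $Y_0,\dots,Y_j$. A splice at $(i,j)$ preserves these states and leaves both indices live. By Lemma 4.1, the measure
$$\mu_{ij}(\mathrm du,\mathrm du')=\mathbf P(\mathrm du)\,w_{ij}(u)\,G_{ij}(u,\mathrm du')$$
is therefore symmetric.

*Marginals.* Let $Z_{ij}(u)$ be one plus the number of marks obtained by probing the corners of $u$ other than $(i,j)$. Using independent probes for $u$ and $u'$, put
$$\varphi_{ij}(u,u')=\mathbb E\,\frac1{\max\{Z_{ij}(u),Z_{ij}(u')\}} .$$
Marks are independent given the runs, and $Z^{-1}\min(1,Z/\tilde Z)=1/\max(Z,\tilde Z)$. So the law of $((X,Y),(\tilde X,\tilde Y))$, restricted to success, is $\sum_{i,j}\varphi_{ij}\mu_{ij}$. This measure is symmetric.

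It follows that replacing $(X,Y)$ by $(\tilde X,\tilde Y)$ on success, and keeping it otherwise, preserves $\mathbf P$. The first output is the first run before this replacement, and the second output is the second run after it. Both have the stated laws.

*Success probability.* We may assume $p>0$. Given the states up to live indices $i$ and $j$, a splice there does not fail with probability $c(X_i,Y_j)^2$. The total mass $\mu_0$ of $\sum_{i,j}\mu_{ij}$ thus satisfies
$$\mu_0\ge\theta^2\,\mathbb EZ=\theta^2p .$$
Put $z_{ij}(u)=\mathbb EZ_{ij}(u)-1$. Symmetry and Lemma 4.2 give
$$\sum_{i,j}\int z_{ij}(u')\,\mathrm d\mu_{ij}=\sum_{i,j}\int z_{ij}(u)\,\mathrm d\mu_{ij}\le\mathbb E[Z(Z-1)]\le2p .$$
Since $\max(Z,\tilde Z)\le Z+\tilde Z-1$, Jensen's inequality gives $\varphi_{ij}(u,u')\ge1/(1+z_{ij}(u)+z_{ij}(u'))$. By Cauchy–Schwarz,
$$\mathbb P(\text{success})=\sum_{i,j}\int\varphi_{ij}\,\mathrm d\mu_{ij}\ge\frac{\mu_0^2}{\mu_0+4p}\ge\frac{\theta^4p}{\theta^2+4}\ge\frac{\theta^4p}5 .$$

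*Cost.* In expectation, Lines 1, 2 and 3 use at most $2L$, $L$ and $2$ transitions. Let $\ell_{ij}(u)$ be the expected cost of probing the corners of $u$ other than $(i,j)$. Bounding the selection probability $1/Z$ by one, the expected cost of Line 4 is at most
$$\sum_{i,j}\int\ell_{ij}(u')\,\mathrm d\mu_{ij}=\sum_{i,j}\int\ell_{ij}(u)\,\mathrm d\mu_{ij}\le\mathbb E\sum_{j\ne j'}I_jC_{j'}\le2L .\qquad∎$$

### 4.2 Unbiased estimation at the crossing time

The behaviour of Algorithm 2 is controlled by the single quantity
$$\Lambda=\sum_{k\ge1}L_k\,\mathbb P(J\ge k)^{1/2}.$$

**Proposition 4.1.** *If $\Lambda<\infty$, Algorithm 2 uses at most $m+7\Lambda$ transitions in expectation. For every bounded measurable $h$,*
$$\mathbb E\hat H_m=H,\qquad \big(\mathbb E|\hat H_m-\bar H_m|^2\big)^{1/2}\le\frac{3\Lambda\|h\|_\infty}{m}.$$
*Moreover, $\|m^{-1}\sum_{n<m}\pi_0K^n-\pi\|_{\mathrm{TV}}\le\mathbb ES/m\le\Lambda/m$.*

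*Proof.* The event $\{J\ge k\}$ is determined before round $k$. Given the past, each run returned in that round has the law stated in Theorem 4.1. Its length has mean $L_k$ and second moment at most $2L_k^2$. Hence
$$\mathbb ES=\mathbb ET=\sum_kL_k\mathbb P(J\ge k)\le\Lambda,$$
and Minkowski's inequality gives $\|S\|_2,\|T\|_2\le\sqrt2\Lambda$. The mean-square bound follows. The cost bound follows from $5L_k+2\le7L_k$.

Define a finite signed measure $\nu$ by $\nu(h)=\mathbb E\hat H_m$. Its total mass is $(m+\mathbb ES-\mathbb ET)/m=1$. For bounded $f$, a run from $x$ satisfies
$$\mathbb E\sum_{n<N}(f-Kf)(X_n)=f(x)-\mathbb Ef(X_N).$$
The same identity holds for the first $m$ steps. Summing over the rounds, with dominated convergence,
$$m\,\nu(f-Kf)=\big[\pi_0(f)-\mathbb Ef(X_{m+S})\big]-\big[\pi_0(f)-\mathbb Ef(Y_T)\big]=0 .$$
Thus $\nu K=\nu$. Minimality of the Jordan decomposition gives $\nu_\pm\le\nu_\pm K$, and equality of total masses forces $\nu_\pm=\nu_\pm K$. Both parts are then multiples of $\pi$, so $\nu=\pi$.

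Finally, $\pi-m^{-1}\sum_{n<m}\pi_0K^n$ is a difference of two positive measures, each of mass $\mathbb ES/m$. This gives the total variation bound. ∎

For two independent $K$-chains, define the *crossing time* and its worst-case mean by
$$\tau_\times=\min\{n\ge1:(X_i,Y_j)\in A\text{ for some }i,j<n\},\qquad t_\times=\sup_{x,y}\mathbb E_{x,y}\tau_\times .$$

**Theorem 4.2.** *Suppose that Assumption 1 holds and $t_\times<\infty$. Take $L_k=(1+\theta^4/148)^{k-1}$. Then, for every $\pi_0$ and $m$, Proposition 4.1 applies with*
$$\Lambda\le300\,\theta^{-4}\,t_\times .$$

*Proof.* Obtain the two runs by stopping independent infinite chains at independent geometric times. They cross if both lengths are at least $\tau_\times$. For $L\ge t_\times$, Jensen's inequality gives
$$p_L(x,y)\ge\mathbb E(1-1/L)^{2(\tau_\times-1)}\ge(1-1/L)^{2(L-1)}\ge e^{-2},$$
where $0^0=1$. By Theorem 4.1, such a round succeeds with probability at least $\beta=\theta^4/37$, whatever the past.

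Let $k_0$ be the first index with $L_{k_0}\ge t_\times$, so that $L_{k_0}\le(1+\beta/4)t_\times$. Then $\mathbb P(J\ge k_0+l)\le(1-\beta)^l$. Since $(1+\beta/4)\sqrt{1-\beta}\le1-\beta/4$,
$$\Lambda\le\sum_{k<k_0}L_k+L_{k_0}\sum_{l\ge0}(1-\beta/4)^l\le\frac{8L_{k_0}}\beta\le300\,\theta^{-4}t_\times .\qquad∎$$

The schedule does not use $t_\times$, and the chain may be non-reversible or periodic. Up to constants, the bound also recovers three familiar ones:

- The crossing time is at most one plus the first time that independent chains lie in $A$ simultaneously.
- If $B\times B\subseteq A$, it is at most one plus the later of their two hitting times of $B$, as in regenerative simulation.
- If a block of $b$ coupled steps meets with probability at least $1/2$ from every pair, we may apply the theorem to $K^b$ and let $A$ contain all pairs. The extra cost is then $O(b)$ steps.

### 4.3 A square-root law for reversible chains

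On unbounded spaces $t_\times$ is often infinite. A spectral gap and a warm start can replace it.

**Assumption 2 (Gap and warm start).** The kernel $K$ is $\pi$-reversible, and its spectrum on mean-zero functions in $L^2(\pi)$ lies in $[-1,1-\gamma]$ for some $\gamma\in(0,1]$. Also $\pi_0\le M\pi$ for some finite $M$.

Let $B_1,\dots,B_r$ be disjoint sets of positive probability and total probability $s$. Put $f_a=\mathbf 1_{B_a}/\sqrt{\pi(B_a)}$ and $\bar f_a=f_a-\pi(f_a)$. Define
$$\Gamma_{aa'}=\langle\bar f_a,(I-K)^{-1}\bar f_{a'}\rangle_\pi,\qquad t_*=\|\Gamma\|_{\mathrm F}/s,$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The $f_a$ are orthonormal, so $0\preceq\Gamma\preceq\gamma^{-1}I$. Therefore
$$t_*\le\frac{\sqrt r}{s\gamma}.\tag{1}$$

**Theorem 4.3.** *Suppose that Assumptions 1 and 2 hold and that $A$ contains every $B_a\times B_a$. Take a constant mean length $L_k=L\ge10t_*+\gamma^{-1}+2$. Then Proposition 4.1 applies with*
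$$\Lambda\le C\,\theta^{-8}L\,(1+\log M),$$
*where $C$ is an absolute constant. The estimator is also unbiased with finite variance for every $h\in L^4(\pi)$.*

*Proof.* Independent stationary runs cross with constant probability. Until a round succeeds, the law of the pair is dominated by that of independent chains. Together these facts make an unsuccessful round a strict contraction in $L^2(\pi\otimes\pi)$. See Appendix A.3. ∎

### 4.4 Lower bounds

Consider chains on $\{1,\dots,r\}$ with $r\ge3$. A *black-box algorithm* accesses $K$ only by naming a state $x$ and receiving an independent draw from $K(x,\cdot)$. It must halt almost surely and be correct for every irreducible $K$. With $A$ the diagonal, the splice coupling is such an algorithm.

**Theorem 4.4.** *Let $K(x,y)=1/r$ for all $x,y$, and start from two distinct states.*

*(a) Take any black-box algorithm that couples $K(x,\cdot)$ and $K(y,\cdot)$. Iterating it with fresh draws until the chains meet uses at least $r$ draws in expectation.*

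*(b) The rounds of Algorithm 2, with $A$ the diagonal and the schedule of Theorem 4.2 for $\theta=1$, use $O(\sqrt r)$ draws in expectation.*

*(c) Take any black-box algorithm that returns two paths of positive probability, from the given states, with a common endpoint. It halts within $q$ draws with probability at most $(q^2+2q)/r$.*

*Proof.* Part (a) perturbs one row of $K$ and uses the fact that the other marginal cannot change. Parts (b) and (c) are birthday estimates. See Appendix A.4. ∎

Part (a) holds for every distinct starting pair, so a fixed lag does not avoid it. Part (c) covers non-Markovian couplings and shift-couplings. Neither part applies to a coupling designed from a formula for $K$, or to unbiased estimators that use no coupling.

## 5 Examples

### 5.1 Multimodal targets for coupled multinomial HMC

Let $K_0$ be the mixture kernel of Section 2.3, with either index coupling. Assume that the target has a positive, continuously differentiable density on $\mathbb R^d$.

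The kernel $K_0$ is reversible. For the HMC part, the probability flow between two points of a leapfrog window is proportional to the product of their weights divided by the window's total weight. This is symmetric, and the leapfrog map preserves volume. The Gaussian random-walk part makes every power of $K_0$ irreducible, so its invariant distribution is unique.

**Corollary 5.1.** *Suppose that $K_0$ and $\pi_0$ satisfy Assumption 2 with gap $\gamma_0$. Let $B_1,\dots,B_r$ be disjoint sets of total probability at least $1/2$. Suppose that, for some odd $b$, coupled chains started at any two points of the same $B_a$ agree after $b$ iterations with probability at least $1/2$.*

*Then Algorithm 2, applied to $K_0^b$ with a suitable constant $L$, is unbiased with finite variance for every $h\in L^4(\pi)$. The expected number of iterations spent on the correction is*
$$O\big((b+\gamma_0^{-1})\sqrt r\,(1+\log M)\big).$$

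*Proof.* Discard any sets of probability zero and take $A=\bigcup_aB_a\times B_a$. Since $b$ is odd, $K_0^b$ has gap $\gamma\ge1-(1-\gamma_0)^b$. Hence $\gamma^{-1}\le1+(b\gamma_0)^{-1}$. By (1), Theorem 4.3 applies with $\theta=1/2$ and $L=23\sqrt r\,(1+(b\gamma_0)^{-1})$. Each transition consists of $b$ iterations. ∎

For comparison, suppose that the regions have equal probabilities. Two independent chains started from $\pi_0$ lie in a common region at a given iteration with probability at most $M^2/r$. Running them independently until this happens takes $\Omega(r/M^2)$ iterations. When $b$, $\gamma_0^{-1}$ and $M$ are bounded, splicing reduces the order from $r$ to $\sqrt r$.

The local meeting probability and the gap are hypotheses of the corollary. We prove no lower bound for HMC couplings that also share momenta between different regions.

### 5.2 Meeting time comparisons

For a finite reversible chain, take the $B_a$ to be the single states. Then
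$$t_*^2=\sum_{\lambda\ne1}(1-\lambda)^{-2},$$
summed over the eigenvalues of $K$. The mean time to hit a state drawn from $\pi$ is instead $\sum_{\lambda\ne1}(1-\lambda)^{-1}$. Thus a trace is replaced by a Hilbert–Schmidt norm.

For lazy reversible transitive chains, $t_\times$ has the same order as $t_*$ (Peres et al., 2017). For the lazy random walk on $(\mathbb Z/n\mathbb Z)^d$ with $d$ fixed, Theorem 4.2 therefore gives the last column below. The other columns are classical.

| Dimension | Mixing time | Meeting time of independent chains | Cost bound for splicing |
|---|---|---|---|
| $d=2$ | $n^2$ | $n^2\log n$ | $n^2$ |
| $d=3$ | $n^2$ | $n^3$ | $n^2$ |
| $d=4$ | $n^2$ | $n^4$ | $n^2\sqrt{\log n}$ |
| $d\ge5$ | $n^2$ | $n^d$ | $n^{d/2}$ |

The torus has good couplings that exploit its coordinates. Splicing attains these bounds while only testing states for equality.

## 6 Related Work

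The estimators of Glynn and Rhee (2014), Jacob et al. (2020), Heng and Jacob (2019) and Xu et al. (2021) compare chains at a fixed lag. Atchadé and Jacob (2024) survey this approach, and the tuning of the lag remains an active topic (arXiv:2612.07268). Our correction plays the role of the Poisson-equation estimator of Douc et al. (2022).

Shift-couplings were used by Roberts and Rosenthal (1997) to bound the convergence of ergodic averages. Regenerative simulation (Mykland et al., 1995) uses visits at different times to one chosen small set. The invariance argument in Proposition 4.1 is a signed form of the classical occupation-measure argument (Pitman, 1977).

The closest results concern exact intersections on countable spaces. Exchanging tails at an intersection goes back to Karlin and McGregor (1959), and Fomin (2001) treated unequal times through loop-erasure. Lyons et al. (2003) proved that, for two independent transient chains with the same kernel, loop-erasing one retains at least $2^{-8}$ of the intersection probability. Combined with Wilson's (1996) algorithm, their result gives an endpoint version of Theorem 4.1 for the diagonal, with that constant. We are not aware of its use for unbiased estimation. Loop-erasure needs exact revisits, whereas probing applies to an arbitrary set $A$ and to continuous kernels such as HMC.

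The use of conditional probabilities of an extremal intersection as second-moment weights comes from Fitzsimmons and Salisbury (1989) and Salisbury (1996). Probing is a way to simulate such weights at linear cost while keeping them invariant under a splice. The acceptance ratio $Z/\tilde Z$ has the form used in multiple-try and informed Metropolis methods (Liu et al., 2000; Zanella, 2020).

Peres et al. (2017) showed that intersection times bound mixing times for finite reversible chains. The moment calculation in Appendix A.3 adapts theirs and the weighted intersection counts of Ben-Hamou et al. (2018). Non-Markovian couplings have also been built for particular processes, including colourings (Hayes and Vigoda, 2003) and kinetic Langevin dynamics (Bou-Rabee et al., 2026). Coupling two distributions from samples alone, as in Theorem 4.4(a), is studied under a retained-draw constraint in arXiv:2612.50499.

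## 7 Conclusion

Unbiased MCMC does not require two chains to come close at the same iteration. Given a local coupling with simulable conditionals, it suffices that two independent runs come close at any pair of times. The resulting cost is governed by the crossing time, which can be the square root of the cost of every black-box Markovian coupling.

The results are theoretical, and we report no experiments. We do not claim that the constants or the powers of $\theta$ are optimal. A natural next step is to learn the set $A$ from pilot runs, since the marginals in Theorem 4.1 are correct for every choice of $A$.

## A Technical Details

### A.1 Proof of Lemma 4.1

Restrict to $N>i$ and $N'>j$. Condition on the steps leading up to $X_i$ and $Y_j$, which the splice does not change.

The steps $\sigma$ and $\sigma'$ are then independent, with laws $Q(X_i,\cdot)$ and $Q(Y_j,\cdot)$. After the two conditional draws, $(\sigma,\xi')$ and $(\xi,\sigma')$ are independent pairs, each with law $\bar Q((X_i,Y_j),\cdot)$.

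Let $\zeta$ and $\zeta'$ be the remaining steps of $X$ after $\sigma$ and of $Y$ after $\sigma'$. Let $F(z,\cdot)$ be the law of a sequence that is empty with probability $1/L$ and is otherwise a run from $z$. Given the four steps, $\zeta$ and $\zeta'$ are independent with laws $F(e(\sigma),\cdot)$ and $F(e(\sigma'),\cdot)$.

On the event that the splice does not fail, the triples $(\sigma,\xi',\zeta)$ and $(\xi,\sigma',\zeta')$ therefore follow the product of two copies of the sub-probability measure
$$\bar Q\big((X_i,Y_j),\mathrm d(\alpha,\alpha')\big)\,\mathbf 1\{e(\alpha)=e(\alpha')\}\,F(e(\alpha),\mathrm d\eta).$$

The pair $u$ continues with $(\sigma,\zeta)$ and $(\sigma',\zeta')$. The pair $u'$ continues with $(\xi,\zeta')$ and $(\xi',\zeta)$. Exchanging the two triples exchanges $u$ and $u'$ and preserves the product measure. ∎

### A.2 Proof of Lemma 4.2

Call the second index of a corner its column. The runs cross exactly when a corner exists. Listed by increasing column, the corners have strictly decreasing first indices. After a corner $(i,j)$, the next one lies in the first live column $j'>j$ such that $(X_{i'},Y_{j'})\in A$ for some $i'<i$.

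Let $I_j^*$ indicate that column $j$ contains the last corner. If column $j$ contains a corner, let $C_j^*$ be the number of steps of $Y$ from $j$ to the next corner's column, or to $N'$ if there is none. Otherwise put $C_j^*=0$. Then
$$\sum_jI_j^*=\mathbf 1\{\text{the runs cross}\},\qquad \sum_{j'\ge j}C_{j'}^*\le(N'-j)_+ .\tag{2}$$

Let $\mathcal F_j$ be generated by all of $X$, by $\min(N',j+1)$, by the states of $Y$ up to time $\min(N',j)$, and by the probes in columns before $j$. It determines whether column $j$ contains a corner.

If it does, then given $\mathcal F_j$, both the continuation of $Y$ and the run used as the probe are runs from $Y_j$. The probe is abandoned by the same rule that locates the next corner. Hence $(I_j,C_j)$ and $(I_j^*,C_j^*)$ have the same conditional law given $\mathcal F_j$.

By (2) and the tower property, $\mathbb EZ=p$ and
$$\mathbb E\Big[\sum_{j'\ge j}I_{j'}\,\Big|\,\mathcal F_j\Big]\le1,\qquad \mathbb E\Big[\sum_{j'\ge j}C_{j'}\,\Big|\,\mathcal F_j\Big]\le L .\tag{3}$$
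The second bound uses the memorylessness of $N'$. Taking $j=0$ gives $\mathbb E\sum_jC_j\le L$.

Both $I_j$ and $C_j$ are $\mathcal F_{j+1}$-measurable. Applying (3) at $j+1$,
$$\mathbb E[Z(Z-1)]=2\,\mathbb E\sum_jI_j\sum_{j'>j}I_{j'}\le2p,$$
and
$$\mathbb E\sum_{j\ne j'}I_jC_{j'}=\mathbb E\sum_jI_j\sum_{j'>j}C_{j'}+\mathbb E\sum_jC_j\sum_{j'>j}I_{j'}\le pL+L\le2L .\qquad∎$$

### A.3 Proof of Theorem 4.3

**Stationary runs cross.** Let $X$ and $Y$ be independent stationary chains. Put $f=(f_1,\dots,f_r)$ and
$$V=\sum_{i<n}f(X_i),\qquad V'=\sum_{j<n}f(Y_j),\qquad W=V\cdot V' .$$
If $W>0$, then $\tau_\times\le n$. The mean of $V$ is $nv$, where $v_a=\sqrt{\pi(B_a)}$ and $|v|^2=s$.

For $\lambda\in[-1,1)$,
$$\sum_{i,i'<n}\lambda^{|i-i'|}\le\frac{2n}{1-\lambda}.$$
For $\lambda\ge0$ this follows from the geometric series. For $\lambda<0$, the sum equals $n+2\sum_{k=1}^{n-1}(n-k)\lambda^k$, which is at most $n$ by the alternating series bound.

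By the spectral theorem, the covariance matrix $\Sigma$ of $V$ satisfies $0\preceq\Sigma\preceq2n\Gamma$. Independence gives $\mathbb EW=n^2s$ and
$$\operatorname{Var}W=\operatorname{tr}\Sigma^2+2n^2v^\top\Sigma v\le4n^2\|\Gamma\|_{\mathrm F}^2+4n^3s\|\Gamma\|_{\mathrm F}.$$
Take $n=\lfloor10t_*\rfloor+1\le L$. Chebyshev's inequality gives
$$\mathbb P(W=0)\le4(t_*/n)^2+4t_*/n<1/2 .$$
Both run lengths are at least $n$ with probability at least $e^{-2}$. Thus $p_L$ has mean at least $1/15$ under $\pi\otimes\pi$. By Theorem 4.1, the mean success probability is at least $\delta=\theta^4/75$.

**An unsuccessful round contracts.** Define
$$Dg(x,y)=\mathbb E_{x,y}\big[g(X_N,Y_{N'})\,\mathbf 1\{\text{no success}\}\big].$$
An unsuccessful round returns the original independent runs. So $0\le D\le R_L\otimes R_L$ as kernels, and $\|D\|\le1$ on $L^2(\pi\otimes\pi)$. Since $0\le D1\le1$ and $D1$ has mean at most $1-\delta$, we have $\|D1\|\le1-\delta/2$.

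A spectral value $\lambda$ of $K$ corresponds to the value $\lambda/(\lambda+L(1-\lambda))$ of $R_L$. Its modulus is at most $1/(1+L\gamma)$ for $0\le\lambda\le1-\gamma$, and at most $1/L$ for $\lambda<0$. Both bounds are at most $1/2$. Hence $R_L\otimes R_L$ has norm at most $1/2$ on mean-zero functions.

As $D$ is positive, it suffices to bound $\|Dg\|$ for $g\ge0$ with $\|g\|=1$. Let $\eta$ be the norm of $g$ minus its mean. Domination and the triangle inequality give, respectively,
$$\|Dg\|^2\le1-\tfrac34\eta^2,\qquad \|Dg\|\le1-\delta/2+\eta .$$
Use the first bound when $\eta\ge\delta/4$ and the second otherwise. This gives $\|D\|\le1-\delta^2/50$.

**The number of rounds.** The pair $(X_m,Y_0)$ has density at most $M^2$ with respect to $\pi\otimes\pi$. That density has $L^2$ norm at most $M$. Therefore
$$\mathbb P(J\ge k)\le\min\{1,\;M(1-\delta^2/50)^{k-1}\}.\tag{4}$$
Summing the square roots gives $\Lambda\le C'\delta^{-2}L(1+\log M)$ for an absolute constant $C'$, as claimed.

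**Unbounded functions.** Let $h\in L^4(\pi)$. For either chain, let $U_k$ be the sum of $|h|$ over the live states of the run returned in round $k$. Put $U_k=0$ if $J<k$.

On $\{J\ge k\}$, the starting state of that run has a law dominated by $M\pi$. By Theorem 4.1 and Minkowski's inequality,
$$\mathbb EU_k^4\le M\,\mathbb E[N^4]\,\pi(h^4)\le24ML^4\pi(h^4).$$
Hölder's inequality gives $\|U_k\|_2\le\|U_k\|_4\,\mathbb P(J\ge k)^{1/4}$, which is summable by (4). The first $m$ terms are square integrable because $\pi_0\le M\pi$.

Thus the sums defining $\hat H_m$, with $|h|$ in place of $h$, are square integrable. The variance is finite, and unbiasedness follows by truncating $h$ and applying dominated convergence. ∎

### A.4 Proof of Theorem 4.4

Probabilities refer to the uniform kernel unless stated otherwise. A transcript consists of the algorithm's internal randomness and the finite list of replies it receives. Changing the kernel multiplies the law of a transcript by the product of the likelihood ratios of its replies.

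**(a)** Consider one call at $x\ne y$, with output $(X',Y')$. Let $q$ be the number of draws from row $y$, and let $E$ be the set of states they return.

First, $Y'\in E$ almost surely. Otherwise $\mathbb P(Y'=z,\ z\notin E)>0$ for some $z$. Set $K(y,z)=0$ and renormalize that row. The new kernel is irreducible, and the same transcripts still have positive probability. This contradicts the correctness of the second marginal.

Next fix $z$ and $\varepsilon\in(0,1)$, and replace row $y$ by $(1-\varepsilon)K(y,\cdot)+\varepsilon\delta_z$. A reply from this row has likelihood ratio $1-\varepsilon$ if it differs from $z$. If it equals $z$, the ratio is $1-\varepsilon+r\varepsilon\ge(1-\varepsilon)(1+r\varepsilon)$. Row $x$ is unchanged, so $X'=z$ must still have probability $1/r$. Therefore
$$\frac1r\ge\mathbb E\big[\mathbf 1\{X'=z\}(1-\varepsilon)^q(1+r\varepsilon\mathbf 1\{z\in E\})\big].$$
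Summing over $z$ and using $1-(1-\varepsilon)^q\le\varepsilon q$,
$$r\,\mathbb E\big[(1-\varepsilon)^q\mathbf 1\{X'\in E\}\big]\le\mathbb Eq .$$
Letting $\varepsilon\downarrow0$ gives $\mathbb P(X'=Y')\le\mathbb P(X'\in E)\le\mathbb Eq/r$.

Sum this inequality over the calls made before meeting. The probability of ever meeting is at most the expected total number of draws divided by $r$. If that probability is one, the claim follows. If it is less than one, the expected cost is infinite, because $Y'\in E$ forces every call to use a draw.

**(b)** For independent chains, the events $\{X_i=Y_j\}$ with $1\le i,j\le k$ are pairwise independent, each with probability $1/r$. By Chebyshev's inequality, none occurs with probability at most $r/k^2$. Thus
$$t_\times\le2+\sum_{k\ge1}\min(1,r/k^2)\le2+2\sqrt r .$$
Now apply Theorem 4.2.

**(c)** Almost surely, every transition in the returned paths has been observed. Otherwise, deleting an unobserved transition from the kernel gives a contradiction as in (a). The observed transitions must therefore connect the two starting states.

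Call a state *touched* if it is a starting state, has been named, or has been returned. While every reply is a previously untouched state, each draw only attaches a new leaf, and the starting states remain disconnected. At most $2k+1$ states are touched before the $k$th reply. The probability of a connection within $q$ draws is thus at most
$$\sum_{k=1}^q\frac{2k+1}r=\frac{q^2+2q}r .\qquad∎$$
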